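\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Implication Between Behavioral Inequalities\\[4pt]
\large Approximate Certificates, Closed-Form Counterexamples, and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Summary}
For a Laurent polynomial matrix $R$, let $\cB(R)$ be the set of sequences $w:\Z\to\R^q$ with $R(\sigma)w\ge0$. ten Dam and Nieuwenhuis conjectured that every inequality valid on $\cB(R)$ is a nonnegative combination of shifted rows of $R$, and Borisevich recently refuted this. We determine what holds instead. For every real $R$, the conjecture becomes true if the multipliers in one fixed finite window may be negative by an arbitrarily small amount. For every real $R$, an inequality that fails on $\cB(R)$ fails on a trajectory that is an exponential polynomial near each end of the time axis. For rational data, implication is $\Pi^0_1$-complete, even for one fixed scalar system $w\ge0$, $b(\sigma)w\ge0$. So no Farkas lemma with finite, mechanically checkable certificates exists. More precisely, for rational $R$ the compact rational affine slices of the cone of valid inequalities are exactly the effectively closed compact convex sets.

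\section{Introduction}

Problem~1.9 of the Blondel--Megretski collection \cite{tDN04} proposes a Farkas lemma for linear difference inequalities. Its purpose was to supply a test for when one system implies another, on which a theory of minimal representations and of elimination could be built. Borisevich \cite{Bor26} showed that the proposed lemma fails for $R=[\,1\,;\,-(1-s)^2\,]$. That leaves the purpose untouched: a richer kind of certificate might work, or implication might be decidable by other means.

This paper settles the question. Implication has an exact description by certificates with an $\varepsilon$ in them (Theorem~\ref{thm:farkas}). The $\varepsilon$ cannot be removed by any effective notion of finite certificate, because systems of the same shape as the counterexample, $R=[\,1\,;\,b\,]$, already carry out arbitrary computations (Theorem~\ref{thm:univ}). Finite witnesses do exist, but they witness the \emph{failure} of implication (Theorem~\ref{thm:dense}).

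The last statement has the longest proof. The solutions of a single system can grow at several exponential and polynomial rates, oscillate, and have large isolated spikes. Each must be steered into closed form without violating any constraint, and we assume neither boundedness, nor controllability, nor strict feasibility.

\section{Problem formulation}

\paragraph{Notation.} We follow \cite{Bor26}. The shift is $(\sigma w)(t)=w(t+1)$, and for $R\in\R^{g\times q}[s,s^{-1}]$ with rows $R_i$ we put
\[
\cB(R)=\{w\in(\R^q)^\Z: R(\sigma)w\ge0\},\qquad \cK(R)=\{HR: H\in\R_+^{1\times g}[s,s^{-1}]\}.
\]
Multiplying by a power of $s$, we take $R$ to be polynomial of degree at most $d$. For a Laurent row $r$ write $\langle r,w\rangle=(r(\sigma)w)(0)$. The set $\N$ contains $0$.

\begin{definition}
A row $r$ is a \emph{consequence} of $R$ if $\cB(R)\subseteq\cB(r)$, or equivalently if $\langle r,w\rangle\ge0$ for all $w\in\cB(R)$. It is an \emph{implicit equality} if both $r$ and $-r$ are consequences.
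\end{definition}

The conjecture of \cite{tDN04} says that every consequence lies in $\cK(R)$. A consequence vanishes on $\ker R(\sigma)$, and the trajectories form the algebraic dual of the space of rows. Hence every consequence has the form $H_0R$ for a Laurent row $H_0$ of unrestricted sign.

\begin{definition}
An \emph{exponential polynomial} is a finite sum $\sum_l c_lt^{k_l}\lambda_l^t$ with $k_l\in\N$, $c_l\in\mathbb C$ and $\lambda_l\in\mathbb C\setminus\{0\}$. A sequence on $\N$ is \emph{elementary} if its components agree with exponential polynomials for large $t$. A sequence on $\Z$ is elementary if both of its halves are.
\end{definition}

A subset of $\R^k$ is \emph{effectively closed} if its complement is the union of a computably enumerable family of rational open boxes. A decision problem is in $\Pi^0_1$ if its negative instances are computably enumerable. Non-halting is $\Pi^0_1$-complete.

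\section{Literature}

The conjecture and its proof for $R$ of full row rank are in \cite{tD97,tDN04}. Besides the counterexample, \cite{Bor26} shows that the consequences form the weak closure of $\cK(R)$, and notes that in the example the uncertified consequence becomes certified after adding $\varepsilon$. Closure statements of this kind go back to Duffin \cite{Duf56}. They allow perturbations at arbitrarily remote times, whereas Theorem~\ref{thm:farkas} perturbs along one explicit row.

Questions with no distinguished time instant behave well. Einsiedler, Mouat and Tuncel \cite{EMT03} gave a local criterion for a module of polynomial vectors to contain a positive element; our use of the orderings of $\R(s)$ is in that spirit. See also Dong \cite{Don22}. Karimov and Ouaknine \cite{KO26} proved that a real linear-constraint loop has either a ranking function or an infinite run in exponential-polynomial closed form, and that termination from all initial states is decidable. Its complexity is determined in \cite{SLC26}, and \cite{BGOW25} surveys the area. The existence theorem of \cite{KO26} is the closest predecessor of Theorem~\ref{thm:dense}, which asserts that such runs are \emph{dense}. Our proof does not use it. For controllable systems with bounded constraints, inner approximation of the admissible states goes back to Gutman and Cwikel \cite{GC87}.

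The undecidability results known to us rely on integrality or on a non-convex ingredient. They concern polynomial equations with nonnegative integer coefficients \cite{Nar96}, non-convex control sets \cite{FOPSW19}, programs with several control locations \cite{Mon26}, or the piecewise affine closed loop of predictive control \cite{Lof26}. Our construction uses Minsky's machines \cite{Min67}, the convex hull of a disjunction \cite{Bal98}, and the familiar idea that a piecewise affine map can be the optimizer of a convex program \cite{HGL15}. The additional device is a register that pays the optimal cost in advance, so that optimality becomes feasibility.

\section{Main results}

Put $\bar R_N=\sum_{|k|\le N}\sum_i s^kR_i$.

\begin{theorem}[Approximate Farkas lemma]\label{thm:farkas}
Let $R$ be real, let $r=H_0R$, and let $N\ge qd$ be such that $H_0$ is supported in $[-N,N]$. Then $r$ is a consequence of $R$ if and only if $r+\varepsilon\bar R_N\in\cK(R)$ for every $\varepsilon>0$.
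\end{theorem}

\begin{theorem}[Closed-form counterexamples]\label{thm:dense}
For every real $R$, the elementary trajectories in $\cB(R)$ are dense in $\cB(R)$ for pointwise convergence.
\end{theorem}

\begin{theorem}[Universality]\label{thm:univ}
For a compact convex set $D\subset\R^k$ the following are equivalent.
\begin{enumerate}
\item[(a)] $D$ is effectively closed.
\item[(b)] $D=\{x: r_0+\sum_{i=1}^kx_ir_i\text{ is a consequence of }R\}$ for some $R,r_0,\dots,r_k$ with rational coefficients.
\item[(c)] Statement (b) holds with $q=1$ and $R=[\,1\,;\,b\,]$, where $b\in\Z[s]$ and $b(1)>0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}
\item[(i)] For rational $R,R'$, deciding $\cB(R)\subseteq\cB(R')$ is $\Pi^0_1$-complete.
\item[(ii)] There is one $b\in\Z[s]$ for which the consequences of $[\,1\,;\,b\,]$ in $\Z[s]$ form a $\Pi^0_1$-complete set. Hence every sound system of finite, mechanically checkable certificates misses one of them.
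\item[(iii)] For rational $R,H_0$ and for $r,N$ as in Theorem~\ref{thm:farkas}, the least $c\ge0$ for which $r+c\bar R_N$ is a consequence can be computed to any prescribed accuracy.
\end{enumerate}
\end{corollary}

Two rows are the minimum in (ii), since the conjecture holds for one row.

\section{Approximate certificates}

The rows split into those that can be repaired in the future and those that obey a growth bound.

\begin{lemma}\label{lem:split}
There are a partition $\{1,\dots,g\}=I\cup J$, a polynomial vector $v$ and constants $d',C$ with the following properties.
\begin{enumerate}
\item[(a)] If a scalar sequence $u$ vanishes for $t\le T$ and increases fast enough afterwards, then $(Rv)(\sigma)u$ is nonnegative, vanishes for $t\le T-d'$, and for $t>T$ exceeds any prescribed sequence in the components $I$. If the prescribed sequence grows at most exponentially, $u$ may be taken geometric for $t>T$.
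\item[(b)] If $y=R(\sigma)w$ satisfies $y\ge0$ on $[0,n]$ and $y\le1$ on $[0,qd]$, then $y_j(t)\le C^t$ for $j\in J$ and $0\le t\le n-qd$.
\end{enumerate}
\end{lemma}
\begin{proof}
Order $\R(s)$ by the sign at $+\infty$. For each $i$, Farkas' lemma over this field gives exactly one of two objects: a vector $v$ with $Rv\ge0$ and $R_iv>0$, or a row $h\ge0$ with $hR=0$ and $h_i>0$. This defines $I$ and $J$. Each $h$ can be chosen as a minimal linear dependence, so that its nonzero entries are minors of $R$ up to sign and have degree at most $qd$. Adding and clearing denominators, we get one $v$ and one $h$. The polynomials $R_iv$ ($i\in I$) and $h_j$ ($j\in J$) have positive leading coefficients, and all other $R_iv$ and $h_j$ vanish.

For (a), take $d'=\max_{i\in I}\deg R_iv$ and choose the values of $u$ successively. For (b), the identity $\sum_jh_j(\sigma)y_j=0$ bounds a positive combination of the values $y_j(t+\deg h_j)$ by the values $y_j(t+l)$ with $0\le l<\deg h_j$. Use induction on $t$.
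\end{proof}

Reversing time gives a second partition $I^-\cup J^-$. We use one $d'$ for both.

\begin{proof}[Proof of Theorem~\ref{thm:farkas}]
Sufficiency follows on letting $\varepsilon\to0$. Suppose that $r+\varepsilon\bar R_N\notin\cK(R)$. For each $n\ge N$, the finite Farkas lemma gives $w^n$ with $y^n=R(\sigma)w^n\ge0$ on $[-n,n]$ and $\langle r+\varepsilon\bar R_N,w^n\rangle<0$. This pairing depends only on $y^n|_{[-N,N]}$, which is therefore nonzero. Normalize so that $\langle\bar R_N,w^n\rangle=1$. Then $\langle r,w^n\rangle<-\varepsilon$.

Let $\Omega$ consist of the pairs $(i,t)$ with $|t|\le N$, or with $i\in J$ and $t>N$, or with $i\in J^-$ and $t<-N$. By Lemma~\ref{lem:split}(b), a subsequence of $y^n|_\Omega$ converges pointwise, and the limit is nonnegative.

The set of $w$ with $R(\sigma)w\ge0$ on $[-N-d',N+d']$ is a closed subspace plus a finitely generated cone. So is its image under $w\mapsto(R(\sigma)w)|_\Omega$, because a system of linear equations, each in finitely many unknowns, is solvable when all its finite subsystems are. The image is therefore closed, and some $w$ in this set realizes the limit.

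This $w$ can violate only rows in $I$ after time $N+d'$ and rows in $I^-$ before time $-N-d'$. Lemma~\ref{lem:split}(a) and its mirror image repair both without changing $R(\sigma)w$ on $[-N,N]$. The result lies in $\cB(R)$ and has $\langle r,w\rangle\le-\varepsilon$.
\end{proof}

\section{Closed-form counterexamples}

We first work on $\N$, with the row values $y$ as unknowns. A \emph{linear behaviour} is a set $\cY=\ker S(\sigma)\subseteq(\R^g)^\N$, where $S$ is a polynomial matrix, which we may take of full row rank. The \emph{rate} of a sequence is $\limsup|y(t)|^{1/t}$, and $\|y\|_\Lambda=\sup_t\Lambda^{-t}|y(t)|$.

\begin{proposition}\label{prop:forward}
Let $y\ge0$ belong to a linear behaviour $\cY$ and have rate less than $\Lambda$. Then $y$ is a $\|\cdot\|_\Lambda$-limit of nonnegative elementary elements of $\cY$.
\end{proposition}

The difficult case is the one in which no faster solution is available to absorb errors. We isolate it as follows.
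\begin{quote}
(H) \ We are given $y\in\cY$ and a sequence $y^+\ge0$ such that $y-y^+$ decays exponentially and every component of $y^+$ has rate $1$. Moreover $\Lambda>1$, and $\cY$ contains no $\theta^tv$ with $0\ne v\ge0$ and $1<\theta<\Lambda$.
\end{quote}
Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are independent of the time $t$ and of the scales $n,T$ used below.

\subsection{The slack at a critical rate}

\begin{lemma}\label{lem:slack}
Under (H) there are integers $k_i$, a polynomial sequence $p\in\cY$, and elementary sequences $\gamma^T\in\cY$ for all large $T$, such that
\begin{align*}
k_i\ge0:&& \sum_{t\le T}|y_i(t)|&\lesssim T^{k_i+1}, & p_i(t)&\asymp(t+1)^{k_i}, & |\gamma_i^T(t)|&\lesssim(t+1)^{k_i};\\
k_i<0:&& \sum_t(t+1)^{-k_i-1}|y_i(t)|&<\infty, & p_i(t)&=0, & \gamma_i^T(t)&\asymp T^{k_i}e^{-t/T}.
\end{align*}
\end{lemma}
\begin{proof}
For $x>0$ put $Y(x)=\sum_ty^+(t)e^{-xt}$. Then $S(e^x)Y(x)=P(x)$ with $P$ analytic at $0$. Below, \emph{meromorphic} refers to real germs at $x=0$.

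\emph{The side $x>0$.} For small $x>0$, the polyhedron $\{u\ge0:S(e^x)u=P(x)\}$ contains $Y(x)$, and it is bounded by (H). By Cramer's rule its vertices are finitely many meromorphic functions of $x$. Their sum $u$ satisfies $Y\le u$, and $S(e^x)u$ is analytic. Let $I$ be the set of $i$ for which $u_i$ has a pole, and call its order $k_i+1$. Taking $x=1/T$ gives the bound on $y_i$ for $i\in I$. For $i\notin I$, the sequence $y_i$ is summable. For large $t_0$, the sequence $p(t)=\operatorname{Res}_{x=0}u(x)e^{x(t+t_0)}$ has the required properties.

\emph{Moments.} Let $h$ lie in the meromorphic row space of $S(e^x)$. Suppose that $h_i=O(x^{k_i+1})$ for $i\in I$, and that $h_l$ is bounded below as $x\uparrow0$ for $l\notin I$. We claim that
\begin{equation}\label{eq:moment}
\text{if $h_l$ has a pole of order $n_l\ge1$, then }\ \sum_tt^{n_l}y_l^+(t)<\infty .
\end{equation}
Such an $h_l$ has leading term $c_l(-x)^{-n_l}$ with $c_l>0$. The sum $hY$ is meromorphic, and its other terms are bounded as $x\downarrow0$. We show by descending induction on $a\ge0$ that $y_l^+$ has a finite moment of order $n_l-a$ whenever $n_l\ge a$. This holds for $a=\max n_l$. Assume it for $a+1$. For $n_l>a$, Taylor's formula gives
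\[
Y_l(x)=\text{polynomial}+(-x)^{n_l-a}\rho_l(x).
\]
Here $0\le\rho_l=o(1/x)$ by dominated convergence, and $(n_l-a)!\,\rho_l$ increases to the moment of order $n_l-a$ as $x\downarrow0$. Multiplying $hY$ by $(-x)^a$ gives
\[
\sum_{n_l>a}(c_l+o(1))\rho_l=\text{meromorphic}+O(1).
\]
The left side is $o(1/x)$, so the meromorphic term has no pole and the $\rho_l$ are bounded. This proves \eqref{eq:moment}.

\emph{The side $x<0$.} Order the meromorphic germs by their sign for small $\xi=-x>0$. For $j\notin I$, maximize $v_j$ over this field subject to
\[
S(e^x)v=0,\qquad |v_i|\le\xi^{-k_i}\ \ (i\in I),\qquad 0\le v_l\le\xi\ \ (l\notin I).
\]
By linear programming duality there is an $h$ in the row space for which the maximum equals
\[
\sum_{i\in I}|h_i|\,\xi^{-k_i}+\sum_{l\notin I}\max(\delta_{jl}-h_l,0)\,\xi .
\]

The maximum is not zero. Otherwise $h\ge0$, $h_j>0$, and $h$ vanishes on $I$. Applying \eqref{eq:moment} to $\xi^{-n}h$ for all $n$ shows that each $Y_l$ with $h_l\ne0$ has a full asymptotic expansion in $\xi$, with nonnegative coefficients. Multiply $h$ by a power of $\xi$ so that $h$ and $hY$ are analytic, and let $c_l\xi^{a_l}$ be the leading term of $h_l$. The formal series $Z=\sum_lc_l\xi^{a_l}Y_l$ is then dominated coefficientwise by $A+\xi AZ$, for some convergent series $A$ with nonnegative coefficients. So $Z$ is dominated by $A/(1-\xi A)$ and converges. As in Landau's theorem, $\sum_ty_j^+(t)e^{\xi t}<\infty$ for some $\xi>0$, which contradicts (H).

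The maximum is therefore $\asymp\xi^{-k_j}$ for an integer $k_j\le-1$. If $k_j\le-2$, the row $\xi^{k_j+1}h$ satisfies the hypotheses of \eqref{eq:moment}, and its entry $j$ has a pole of order at least $-k_j-1$. This gives the required moment of $y_j$. If $k_j=-1$, summability suffices.

Finally let $v$ be the sum of the maximizers. The sequence $v(x)e^{xt}$ lies in $\cY$, and so does each of its Laurent coefficients in $x$. Subtract the principal part, set $x=-1/T$, and call the result $\gamma^T$. The components outside $I$ are unchanged by the subtraction. Those in $I$ are $O((t+1)^{k_i})$ by Taylor's formula.
\end{proof}

\subsection{The cut-off}

The next lemma turns $y$ off so slowly that $p$ and $\gamma^T$ absorb the error. The proof splits $y$ into frequency bands, in the manner of Littlewood and Paley, and chooses different free variables in each band.

\begin{lemma}\label{lem:cut}
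Under (H) there are elementary $z^\nu\in\cY$ and functions $\varphi^\nu:\N\to[0,1]$ such that $z^\nu\ge\varphi^\nu y$, $\varphi^\nu\to1$ pointwise, and $\|z^\nu-y\|_\Lambda\to0$ as $\nu\to\infty$.
\end{lemma}
\begin{proof}
\emph{Bases.} Call $\beta\subseteq\{1,\dots,g\}$ a basis if the columns of $S$ outside $\beta$ form a square matrix with determinant $\Delta_\beta\ne0$. Let $N_\beta$ be the rational matrix with $SN_\beta=0$ whose rows indexed by $\beta$ form the identity. Its other nonzero entries are $N_{\beta,ij}=\pm\Delta_{\beta-j+i}/\Delta_\beta$. Put $\pi=\prod_\beta\Delta_\beta$. By Cramer's rule,
\begin{equation}\label{eq:cramer}
m(\sigma)y=(mN_\beta)(\sigma)y_\beta\quad\text{for every polynomial $m$ divisible by $\Delta_\beta$.}
\end{equation}

\emph{Kernels.} Fix $\eta>0$. A small adjustment of a Bochner--Fej\'er kernel gives a real trigonometric polynomial
\begin{equation}\label{eq:fejer}
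\sum_{\zeta\in\Xi}\kappa_\zeta\zeta^t\ge-\eta\qquad(t\in\Z),
\end{equation}
where $\Xi$ is a finite subset of the unit circle that contains every root of $\pi$ on the circle, and $\kappa_\zeta=1$ at those roots. Constants may depend on this choice unless we say otherwise. We use complex coefficients and take real parts at the end.

Let $M=\deg\pi+2$, and fix a nonzero smooth $\chi\ge0$ supported in $(1,2)$. For $n\ge n_0$, let $f_n$ be $\chi$ times the polynomial of degree less than $M$ determined by
\[
\sum_\ell n^{-1}f_n(\ell/n)(\ell/n)^a=\delta_{a0}\qquad(0\le a<M).
\]
The Gram matrix of this system converges to a positive definite matrix. Hence $f_n=f+O(1/n)$ with all derivatives, for a function $f$ with $\int f=1$. Put $F_n(s)=\sum_\ell n^{-1}f_n(\ell/n)s^\ell$. On $|s|=1$, Taylor's formula and summation by parts give
\begin{equation}\label{eq:F}
|1-F_n(s)|\lesssim(n|s-1|)^M,\qquad |F_n(s)|\lesssim(n|s-1|)^{-M}.
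\end{equation}
Let $\pi_\zeta$ be $\pi$ with all factors $s-\zeta$ removed. Choose a polynomial multiple $E_\zeta$ of $\pi_\zeta$ with $E_\zeta\equiv1\bmod(s-\zeta)^M$, and put
\[
\Phi_n(s)=\sum_{\zeta\in\Xi}\kappa_\zeta E_\zeta(s)F_n(s/\zeta),\qquad m_0=1-\Phi_{n_0}.
\]
For a large integer $T$, telescoping writes $1-\Phi_T$ as $m_0$ plus $O(\log T)$ \emph{bands}
\[
m(s)=\kappa_\zeta E_\zeta(s)\,(F_n-F_{n'})(s/\zeta),\qquad n<n'\le\min(2n,T).
\]
Each band is divisible by $\pi$. The polynomial $m_0$ is divisible by the factor of $\pi$ whose roots lie on the circle.

\emph{Cutting off the bands.} Let $\varphi_T$ equal $1$ on $[0,4T]$, equal $0$ from $5T$ on, and be affine in between. Put
\[
W_i=T^{k_i-1}+T^{-1}\sum_{T\le t\le8T}|y_i(t)| .
\]
Lemma~\ref{lem:slack} gives $W_i\lesssim T^{k_i}$ for all $i$. It also gives
\begin{equation}\label{eq:delta}
\sum_T\delta_T/T<\infty,\qquad\text{where }\ \delta_T=\sum_{k_i<0}W_iT^{-k_i}.
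\end{equation}

For a band $m$ with parameters $(\zeta,n)$, choose the basis $\beta$ that maximizes $n^{-\operatorname{ord}_\zeta\Delta_\beta}/\prod_{j\in\beta}W_j$. If $N_{\beta,ij}$ has order $a$ at $\zeta$, maximality gives $n^{-a}\le W_i/W_j$. Since $|a|\le M-2$, the bounds \eqref{eq:F} yield
\[
|mN_{\beta,ij}|\lesssim\frac{W_i}{W_j}\,(1+n|s-\zeta|)^{-2}\qquad(|s|=1).
\]
Thus $mN_{\beta,ij}=\sum_\ell K_\ell s^\ell$ is a polynomial of degree at most $2n'+O(1)$ with $|K_\ell|\lesssim W_i/(nW_j)$. The commutator
\begin{equation}\label{eq:comm}
\sum_\ell K_\ell\,\bigl(\varphi_T(t+\ell)-\varphi_T(t)\bigr)\,y_j(t+\ell)
\end{equation}
vanishes unless $T\le t\le5T$. There it is $\lesssim\frac{W_i}{nW_j}\cdot\frac nT\cdot TW_j=W_i$.

For $m_0$, choose $\beta$ minimizing $\prod_{j\in\beta}W_j$, so that $N_{\beta,ij}\ne0$ implies $W_j\le W_i$. The matrix $m_0N_\beta$ is one of finitely many and has no poles on the circle. Let it act through its Laurent expansion there, whose coefficients decay exponentially, extending sequences by zero to $t<0$. The sequence
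\[
\rho=m_0(\sigma)y-(m_0N_\beta)(\sigma)y_\beta
\]
lies in $\cY$ and has polynomial growth. By \eqref{eq:cramer} it is annihilated by the factor of $\Delta_\beta$ with roots off the circle. So $\rho$ is elementary and decays exponentially. In the commutator \eqref{eq:comm} for $m_0$, the terms with $t\ge T$ and $T\le t+\ell\le8T$ contribute $O(W_ie^{-t/T})$. All other nonzero terms have $|\ell|\ge(t+T)/2$ and contribute $O(e^{-c(t+T)})$ for some $c>0$.

Sum over $m_0$ and the bands, each with its own basis, and define
\[
u^T=\rho+\sum_m(mN_\beta)(\sigma)(\varphi_Ty_\beta).
\]
This is an elementary element of $\cY$. By \eqref{eq:cramer} and the commutator bounds,
\begin{equation}\label{eq:high}
u_i^T-\varphi_T\cdot\bigl(y_i-\Phi_T(\sigma)y_i\bigr)=
\begin{cases}O(e^{-cT}),&t<T,\\ O(W_ie^{-t/T}\log T),&t\ge T.\end{cases}
\end{equation}

\emph{Replacing the smooth part.} For $\zeta\in\Xi$ write $E_\zeta(\sigma)F_T(\sigma/\zeta)y=\zeta^t\psi(t)$, so that
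\[
\psi(t)=\sum_\ell T^{-1}f_T\Bigl(\frac{\ell-t}T\Bigr)\zeta^{-\ell}\,(E_\zeta(\sigma)y)(\ell).
\]
On $[0,5T]$, the $a$-th difference of $\psi_i$ is $O(W_iT^{-a})$ for each fixed $a$. If $k_i\ge0$, replace $\psi_i$ by its Newton interpolation polynomial of degree $k_i$ at $0$. The error on $[0,5T]$ is $O((t+1)^{k_i+1}/T)$. If $k_i<0$, replace $\psi_i$ by $0$. The error is then $O(W_i)=O(1/T)$.

The resulting sequence lies in a fixed finite-dimensional space and satisfies the equations of $\cY$ up to $O(1/T)$ on any fixed window. Changing its coefficients by $O(1/T)$ within that space therefore puts it in $\cY$. Let $P^T$ be the sum of these sequences with weights $\kappa_\zeta$.

We have $P_i^T=0$ if $k_i<0$. If $k=k_i\ge0$, then $P_i^T=t^k(\tau_{T,i}(t)+O(T/t))$ for $t\ge T$. Here $\tau_{T,i}(t)=\sum_\zeta\kappa_\zeta c_{T,i,\zeta}\zeta^t$ has bounded coefficients, and computing the $k$-th difference of $\psi_i$ with $E_\zeta(\zeta)=1$ gives
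\begin{equation}\label{eq:coef}
c_{T,i,\zeta}=\sum_\ell T^{-k-1}\Theta(\ell/T)\,\zeta^{-\ell}y_i^+(\ell)+O(1/T),\qquad\Theta=\frac{(-1)^kf^{(k)}}{k!}.
\end{equation}
Note that $\int\Theta(x)x^k\,dx=1$. Put $y^T=u^T+P^T$ and $\omega_T(t)=\min\bigl(\frac{t+1}T,\frac T{t+1}\bigr)$. Together with \eqref{eq:high} we obtain, for all $t\ge0$,
\begin{equation}\label{eq:yT}
y_i^T-\varphi_Ty_i=
\begin{cases}
\mathbf 1_{t\ge5T}\,t^{k_i}\tau_{T,i}(t)+O\bigl((t+1)^{k_i}\omega_T(t)\log T\bigr),&k_i\ge0,\\
O\bigl(\delta_TT^{k_i}e^{-t/T}\log T\bigr),&k_i<0.
\end{cases}
\end{equation}

\emph{Averaging.} Put $\alpha_T=\varepsilon/(T\log T)$ for $T_0\le T\le T_1$, with $\varepsilon$ chosen so that $\sum\alpha_T=1$. Since $\sum1/(T\log T)$ diverges, we can take $T_0$ as large and $\varepsilon$ as small as we wish. Let $\bar y=\sum\alpha_Ty^T$ and $\varphi=\sum\alpha_T\varphi_T$.

Suppose $k=k_i\ge0$. Since $\sum_T\omega_T(t)/T\lesssim1$, the error terms in \eqref{eq:yT} add up to $O(\varepsilon(t+1)^k)$. To treat the main terms, let $T'\le T_1$. A Riemann sum gives, as $T_0\to\infty$,
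\[
\sum_{T\le T'}\alpha_TT^{-k-1}\Theta(\ell/T)=(1+o(1))\,\alpha_\ell\,\ell^{-k}\qquad(2T_0\le\ell\le T').
\]
The other $\ell$ for which the left side is nonzero lie in $(T_0,2T_0)\cup(T',2T')$. There it is $O(\ell^{-k-1}/\log T_0)$. Summing over dyadic blocks, Lemma~\ref{lem:slack} gives $\sum_\ell\alpha_\ell\ell^{-k}y_i^+(\ell)\le C_0$, with $C_0$ independent of $\eta$. By \eqref{eq:coef} and \eqref{eq:fejer}, uniformly in $t$ and $T'$,
\[
\sum_{T\le T'}\alpha_T\tau_{T,i}(t)=\sum_{2T_0\le\ell\le T'}\alpha_\ell\ell^{-k}y_i^+(\ell)\sum_\zeta\kappa_\zeta\zeta^{t-\ell}+o(1),
\]
and the double sum is at least $-C_0\eta$.

Now define
\[
z=\operatorname{Re}\bar y+C\sum_T\alpha_T\delta_T(\log T)\,\gamma^T+\eta'p .
\]
For $C$ large, $z_i\ge\varphi y_i$ whenever $k_i<0$. By \eqref{eq:delta}, the total coefficient of the $\gamma^T$ tends to $0$ as $T_0\to\infty$. Hence $z_i\ge\varphi y_i$ also for $k_i\ge0$, with $\eta'=C_1\eta+O(\varepsilon)+o(1)$ and $C_1$ independent of $\eta$.

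The sequence $z$ is elementary and lies in $\cY$. For a fixed $K$, we have $|z-y|\le(C_2\eta+O(\varepsilon)+o(1))(t+1)^K$ on $[0,T_0]$, with $C_2$ independent of $\eta$, and $|z-y|=O(t^K)$ afterwards. Choosing first $\eta$ small, and then $\varepsilon$ small and $T_0$ large, makes $\|z-y\|_\Lambda$ arbitrarily small.
\end{proof}

\subsection{The induction on rows}

\begin{proof}[Proof of Proposition~\ref{prop:forward}]
We use three standard consequences of the Smith form. First, for $J\subseteq\{1,\dots,g\}$, the projection $\cY_J$ and the subspace $\cY^J=\{z\in\cY:z_J=0\}$ are linear behaviours. Second, an element of a linear behaviour of rate less than $\mu$ is a $\|\cdot\|_\mu$-limit of elementary elements: truncate its free coordinates. Third, for all but finitely many $\mu>0$ there is a linear lift $\cL$ from $\cY_J$ to $\cY$ that is defined and bounded for $\|\cdot\|_\mu$ and preserves elementary sequences. To construct it, diagonalize the columns of $S$ outside $J$, and invert each nonzero diagonal entry by its Laurent expansion on $|s|=\mu$.

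We argue by induction on $g$, the case $g=0$ being empty. Let $\lambda$ be the rate of $y$.

\emph{Case 1: $\cY$ contains some $\theta^tv$ with $0\ne v\ge0$ and $\lambda<\theta<\Lambda$.} Let $J=\{j:v_j=0\}$ and choose $\lambda<\mu<\theta$. By induction there are nonnegative elementary $y_J^\nu\to y_J$ in $\|\cdot\|_\mu$. Choose elementary $z^\nu\in\cY^J$ tending to $y-\cL y_J$ in $\|\cdot\|_\theta$. Then $z^\nu+\cL y_J^\nu+\varepsilon_\nu\theta^tv$ is nonnegative for suitable $\varepsilon_\nu\to0$.

\emph{Case 2: there is no such solution, and $\lambda=0$.} The function $Y(z)=\sum y(t)z^t$ is entire, and $S(1/z)Y(z)$ is a Laurent polynomial. For large real $z$, as in Lemma~\ref{lem:slack}, $Y(z)$ lies in a polytope whose vertices are rational functions of $z$. Since $Y$ has nonnegative coefficients, it is a polynomial. So $y$ is itself elementary.

\emph{Case 3: there is no such solution, and $\lambda>0$.} Rescale so that $\lambda=1$. Let $J$ be the set of components of rate less than $1$, and choose $\mu<1$ above their rates. Take $y_J^\nu$ as in Case~1. On the remaining components, $y-\cL y_J\in\cY^J$ satisfies (H), with $y^+$ the corresponding part of $y$. Let $z^\nu,\varphi^\nu$ be given by Lemma~\ref{lem:cut}. Fix a large $T$ with $e^{-1/T}>\mu$, and a constant $C$ with $\bar e:=Cp+\gamma^T\gtrsim e^{-t/T}$ outside $J$. Outside $J$ we have
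\[
z^\nu+\cL y_J^\nu\ \ge\ \varphi^\nu y+(1-\varphi^\nu)\cL y_J+\cL(y_J^\nu-y_J).
\]
The last two terms are bounded in modulus by $\varepsilon_\nu\bar e$ with $\varepsilon_\nu\to0$. Hence $z^\nu+\cL y_J^\nu+\varepsilon_\nu\bar e$ is the required approximation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
The implicit equalities form a finitely generated module over $\R[s,s^{-1}]$. Append polynomial generators and their negatives to $R$, and enlarge $d$ accordingly. This does not change $\cB=\cB(R)$.

Call $w\in\cB$ \emph{interior} if, for every finite window, its restriction lies in the relative interior of the restriction of $\cB$. Interior trajectories are dense: add to any trajectory a rapidly convergent positive combination of trajectories that are interior for the successive windows. Fix an interior $w$, and take $I,J$ from Lemma~\ref{lem:split}.

On $\N$, the sequence $y_J=R_J(\sigma)w$ has finite rate by Lemma~\ref{lem:split}(b). It lies in the image of $R_J(\sigma)$, which is a linear behaviour. Proposition~\ref{prop:forward} gives nonnegative elementary $y_J^\nu\to y_J$ in this image. There are elementary $w^\nu\to w$ pointwise on $\N$ with $R_J(\sigma)w^\nu=y_J^\nu$. Indeed, in Smith coordinates we solve each scalar recurrence with the initial values of $w$ and truncate the free coordinates.

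By Lemma~\ref{lem:split}(a), no row in $I$ is an implicit equality, so $R_I(\sigma)w>0$ at all times. Hence $R_I(\sigma)w^\nu>0$ on intervals $[0,T_\nu]$ with $T_\nu\to\infty$. Adding the correction of Lemma~\ref{lem:split}(a), geometric after $T_\nu$, we may assume that $R(\sigma)w^\nu\ge0$ on all of $\N$.

Fix $N\ge d$. Choose $t_1\ge N$ so large that every implicit equality supported in $[t_1,t_1+d]$ is a combination of nonnegative shifts of the appended rows. Then $w^\nu|_{[t_1,t_1+d]}$ lies in the linear span of the restriction of $\cB$. Since $w$ is interior, for large $\nu$ there is $\tilde w^\nu\in\cB$ that agrees with $w^\nu$ on that interval, with $\tilde w^\nu\to w$ on $[-N,t_1+d]$. Follow $\tilde w^\nu$ up to $t_1+d$ and $w^\nu$ afterwards. This trajectory lies in $\cB$ and is elementary at $+\infty$.

So the restrictions to $[-N,N]$ of trajectories that are elementary at $+\infty$ form a dense convex subset of $\cB|_{[-N,N]}$. Such a subset contains the relative interior. The same holds at $-\infty$. Every point of the relative interior thus has an elementary continuation in each direction, and the two can be joined because $N\ge d$.
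\end{proof}

\subsection{The enumeration of counterexamples}

No general positivity test for exponential polynomials is known. We avoid the need for one by making the witnesses robust.

\begin{proposition}\label{prop:enum}
For rational $R$, the consequences supported in a given finite window form an effectively closed set, uniformly in $R$ and the window.
\end{proposition}
\begin{proof}
If $r$ is not a consequence, Theorem~\ref{thm:dense} gives an elementary $w\in\cB(R)$ with $\langle r,w\rangle<0$. At $+\infty$, each component of $R(\sigma)w$ is either eventually zero or of the form $\lambda^tt^k(\tau(t)+o(1))$, with $\lambda>0$ and $\tau$ a nonzero trigonometric polynomial. By almost periodicity, $\tau\ge0$ and its sums over sufficiently long intervals are bounded away from zero. Replace $w$ by $w+\varepsilon\sum_{j=1}^n\sigma^jw$, with $n$ large and then $\varepsilon$ small. Now every such $\tau$, at either end, is at least $2c$ for some $c>0$.

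By the Wiener--L\'evy theorem, $\sqrt{\tau-c}$ has an absolutely convergent Fourier series. Let $Q$ be a long partial sum. Then, from some integer $t_2$ on, the component equals
\[
\lambda^tt^k|Q(t)|^2+c\lambda^tt^k+\sum_lc_lt^{k_l}\lambda_l^t,
\]
where
\[
|\lambda_l|\le\lambda,\qquad(1+1/t_2)^{k_l-k}|\lambda_l|\le\lambda,\qquad\sum_l|c_l|\,t_2^{k_l}|\lambda_l|^{t_2}\le c\,t_2^k\lambda^{t_2}.
\]
Conversely, these inequalities imply nonnegativity for all $t\ge t_2$.

Fix the discrete data: the numbers of terms, the exponents and the thresholds. An identity between exponential polynomials of bounded order can be checked at finitely many consecutive times. So, for a rational box of rows, the existence of a witness of this shape that is negative on the whole box is a first-order sentence over the reals. It is decidable by Tarski's theorem. Enumerate all discrete data and all boxes.
\end{proof}

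\section{Two scalar inequalities are universal}

\subsection{A polytope that computes}

A \emph{path} in a polytope $\Pi\subset\R^m\times\R^m$ is a sequence with $(X_t,X_{t+1})\in\Pi$ for all $t$.

\begin{lemma}\label{lem:machine}
Let $D\subseteq[0,1]^k$ be convex and effectively closed. There are a rational polytope $\Pi$ and a rational affine map $x\mapsto X(x)$ on $\R^k$ such that an infinite path starts at $X(x)$ if and only if $x\in D$.
\end{lemma}
\begin{proof}
By compactness one can enumerate the integer affine forms $a_0+\sum a_ix_i$ that are positive on $D$. By separation, $x\in D$ if and only if all of them are nonnegative at $x$.

\emph{The machine.} Consider a finite control with two counters $(c,c')$, initially $(1,0)$. If $c>0$, the machine \emph{ticks}: $c$ decreases by $1$, and $c'$ increases by a number $j\in\{0,1,2,3\}$ determined by the control state. If $c=0$, it \emph{rings}: $(c,c')$ becomes $(c',0)$. The next control state depends on the current one and on the type of step.

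In one round between rings, such a machine can copy an integer while finding its residue modulo $6$, or multiply it by $2$ or $3$, or divide it by $2$ or $3$. With the encoding $2^a3^b$ it simulates any two-counter program, and hence any Turing machine \cite[Ch.~14]{Min67}. So its control states can issue any computable sequence of instructions from a finite list, with idle steps in between.

The instructions act on an accumulator $A\in[-1,1]$, initially $0$. They are
\[
A\leftarrow\frac A2+\frac{\epsilon_0+\sum_i\epsilon_ix_i}{2k+2},\qquad\epsilon\in\{-1,0,1\}^{k+1},
\]
and a \emph{test}, which resets $A$ to $0$. Feeding in signed binary digits, least significant first, produces a positive multiple of any integer affine form. Program the machine to produce the enumerated forms in turn, each followed by a test. For $x\in[0,1]^k$, we then have $x\in D$ if and only if $A\ge0$ at every test.

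\emph{The polytope.} Let $\theta\in(0,\frac12]$ be rational. Encode the data as
\[
\rho=(\rho_1,\rho_2,\rho_3,A,x)=(2^{-c},2^{-c'},\theta^{c'},A,x)\in[0,1]^3\times[-1,1]\times[0,1]^k,
\]
together with a \emph{budget} $z=\theta^c\in[0,1]$. In each control state the two moves are affine:
\[
\begin{array}{lll}
\text{tick, allowed if }\rho_1\le\frac12:&(\rho_1,\rho_2,\rho_3)\mapsto(2\rho_1,2^{-j}\rho_2,\theta^j\rho_3),&z\mapsto z/\theta;\\[2pt]
\text{ring, allowed if }\rho_1=1:&(\rho_1,\rho_2,\rho_3)\mapsto(\rho_2,1,1),&z\mapsto(z-1)/\theta+\rho_3.
\end{array}
\]
Represent a control state and $\rho$ by a vector $\xi$ with one block for each control state, holding $(1,\rho)$ in the current block and zero elsewhere. Put $X=(\xi,z)$. Let $\Pi_0$ be the convex hull of the graphs of all moves, taken over all allowed real $\rho$ and all $z\in[0,1]$. Let $X(x)$ be the initial configuration. No path starts there unless $x\in[0,1]^k$, and in that case the true run $(\xi_t^*,z_t^*)$ is an infinite path.

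\emph{The true run is the only infinite path.} Let $(\xi_t,z_t)$ be an infinite path from $X(x)$. Write step $t$ as a convex combination of points of the graphs, one for each move. Let $1-e_t$ be the weight of the true move. Let $b_t$ be the total weight of the rings, and $\pi_t$ the weighted sum of $\rho_3$ over the rings. Put $D_t=\|\xi_t-\xi_t^*\|_1$.

The data are bounded, and the moves act on $\xi$ by linear maps whose norms are bounded independently of $\theta$. So there is $C\ge4$, independent of $\theta$, such that
\begin{equation}\label{eq:lip}
D_{t+1}\le C(D_t+e_t),\qquad|\pi_t-\pi_t^*|\le C(D_t+e_t).
\end{equation}
We also have
\begin{equation}\label{eq:cost}
b_t-b_t^*\ge e_t-CD_t .
\end{equation}
Indeed, suppose the true move is a tick. The wrong control states carry weight at most $D_t$, so $b_t\ge e_t-D_t$. Suppose instead that it is a ring. The coordinate $\rho_1$ of the correct block is at most $1-e_t/2$, while its true value is $1$. So $e_t\le2D_t$, and $b_t-1\ge-e_t\ge e_t-4D_t$.

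Both paths satisfy $z_{t+1}=(z_t-b_t)/\theta+\pi_t$, with the same $z_0$ and with $z_t$ bounded. Therefore
\[
\sum_t\theta^t\bigl(b_t-b_t^*-\theta(\pi_t-\pi_t^*)\bigr)=0.
\]
Put $\Sigma=\sum_t\theta^t(D_t+e_t)<\infty$. Since $D_0=0$, \eqref{eq:lip} gives $\sum\theta^tD_t\le\theta C\Sigma$. The last display and \eqref{eq:cost} then give $\sum\theta^te_t\le\theta C(C+1)\Sigma$. Hence $\Sigma\le\theta C(C+2)\Sigma$, and $\Sigma=0$ once $\theta$ is small.

To obtain $\Pi$, add to $\Pi_0$ the constraints that the coordinate $A$ of every test block is nonnegative.
\end{proof}

\subsection{The reduction to two rows}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
The implication (c)$\Rightarrow$(b) is trivial, and (b)$\Rightarrow$(a) follows from Proposition~\ref{prop:enum}. Assume (a). After a rational rescaling, Lemma~\ref{lem:machine} applies. Write states as row vectors with coordinates $0,\dots,m-1$. After an affine change we may assume that coordinate $0$ is identically $1$ and that $\Pi\subseteq[1,2]^m\times[1,2]^m$. Write the cone over $\Pi$ as $\{(X,X'):XB_1+X'B_0\le0\}$, with rational $m\times n$ matrices $B_0,B_1$. Put
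\[
B(s)=B_0+\tfrac15sB_1,\qquad c_x=-X(x)B_1 .
\]

\emph{A vector alternative.} If $x\in D$, take an infinite path and put $H(s)=\sum_{t\ge0}5^{-t}X_{t+1}s^t$. Its coefficients satisfy
\begin{equation}\label{eq:H}
5^{-t}\le H_i(t)\le2\cdot5^{-t},\qquad c_x-HB\ge0\ \text{ coefficientwise}.
\end{equation}
If $x\notin D$, we claim that there is a bounded $z:\Z\to\R_+^n$ with
\begin{equation}\label{eq:z}
B(\sigma)z\ge0,\qquad c_xz(0)<0 .
\end{equation}
By compactness, the paths from $X(x)$ have bounded length. So finitely many of the coefficient inequalities in $c_x-HB\ge0$ are already inconsistent for $H\ge0$. The finite Farkas lemma gives a finitely supported $z\ge0$ on $\N$ that satisfies \eqref{eq:z} for $t\ge0$.

To extend it, note that $\sum_iX_i'+mX_0'-3mX_0\le0$ on the cone, where subscripts now denote coordinates. Hence some $z^-\ge0$ has $B_0z^-=\mathbf1+me_0$ and $B_1z^-=-3me_0$, with $e_0$ the unit vector of coordinate $0$. Thus $B_0z^->0$ and $B(1)z^->0$. For all $t<0$, let $z(t)$ be one large multiple of $z^-$. This proves the claim.

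\emph{The polynomial $b$.} Add two zero columns, numbered $0$ and $n+1$, to $B$ and to $c_x$. Put $a_j=j(m+1)+m-1$ for $0\le j\le n+1$, and $L=2a_{n+1}+2$. Call the residues $a_j$ modulo $L$ \emph{used}. The differences $a_j-i$ with $0\le i<m$ are distinct. Let $F$ be the set of the remaining integers in $[0,L)$. It contains every integer in $(a_{n+1},L)$, and it has two further properties.
\begin{enumerate}
\item[(F1)] If $\ell$ is unused, then $(\ell-i)\bmod L\in F$ for some $0\le i<m$. This holds because the differences form blocks of length $m$ that end at the $a_j$ and are separated by elements of $F$.
\item[(F2)] If $m\le i<L$, then $(a_0-i)\bmod L$ or $(a_{n+1}-i)\bmod L$ lies in $F$. Indeed, if the first is at most $a_{n+1}$, then $1\le L-i\le a_{n+1}$, and the second lies in $(a_{n+1},2a_{n+1}]$.
\end{enumerate}
For large integers $M$ and then $M'$, define
\begin{align*}
b(s)&=\sum_{i,j}s^{a_j-i}B_{ij}(s^L)+M\sum_{f\in F}s^f(2-s^L),\\
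r_x(s)&=\sum_jc_{x,j}\,s^{a_j}+M'\sum_{0\le\ell<2L,\ \ell\text{ unused}}s^\ell .
\end{align*}
Then $b(1)>0$, and $r_x$ is a rational affine function of $x$.

\emph{If $x\in D$, then $r_x$ is a consequence.} Put $h(s)=\sum_is^iH_i(s^L)$. We check that $r_x-hb\ge0$ coefficientwise. On the residue $a_j$ this is column $j$ of \eqref{eq:H}. At unused exponents below $2L$ it holds for large $M'$. Consider an unused exponent $\ell\ge2L$. Each $i$ with $(\ell-i)\bmod L\in F$ contributes to $hb$ a term
\[
M\bigl(2H_i(t)-H_i(t-1)\bigr)\le-M5^{-t},\qquad t=\lfloor(\ell-i)/L\rfloor\ge1,
\]
and there is at least one such $i$ by (F1). The other $i$ contribute $O(5^{-\ell/L})$, independently of $M$. So the coefficient of $hb$ is negative for large $M$.

Let $\vartheta=5^{-1/L}$ and write $b=\sum_\ell b_\ell s^\ell$. For $0\le j<2L$, the terms from $F$ contribute at most $-3M$ to the tail sum $\sum_{\ell\ge j}b_\ell\vartheta^{-\ell}$. So all these tail sums are at most $-1$ for large $M$. If $w\ge0$ and $b(\sigma)w\ge0$, it follows that
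\[
0\le\sum_{t=0}^T\vartheta^t(b(\sigma)w)(t)\le C_w-\sum_{t=2L}^T\vartheta^tw(t),
\]
with $C_w$ independent of $T$. Hence $\sum_{t\ge0}\vartheta^tw(t)<\infty$. The coefficients of $h$ are $O(\vartheta^t)$, so the sums in
\[
\langle r_x,w\rangle=\langle r_x-hb,w\rangle+\langle h,b(\sigma)w\rangle
\]
converge absolutely. Both terms are nonnegative.

\emph{If $x\notin D$, then $r_x$ is not a consequence.} Take $z$ from \eqref{eq:z}. Put $w(Lt+a_j)=z_j(t)$ for $1\le j\le n$. Let $w$ equal a constant $G>0$ on the residues $a_0$ and $a_{n+1}$, and let it vanish on the unused residues. For $0\le i<m$,
\[
(b(\sigma)w)(Lt+i)=(B(\sigma)z)_i(t)\ge0 .
\]
At any other time, (F2) shows that the two constant residues contribute at least $G(M-C)$, where $C$ depends only on $B$. The contribution of $z$ is bounded independently of $G$. So $w\in\cB([\,1\,;\,b\,])$ for $M>C$ and large $G$, while $\langle r_x,w\rangle=c_xz(0)<0$.

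The choices of $M$ and $M'$ did not depend on $x$. Clearing denominators in $b$ gives (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Membership in $\Pi^0_1$ follows from Proposition~\ref{prop:enum}. Number the Turing machines by $e\in\N$, and let $D$ be the set of $x\in[0,1]^2$ such that
\[
x_2-2^{1-e}x_1+4^{-e}\ge4^{-e-1}\quad\text{for every machine $e$ that halts.}
\]
This set is convex and effectively closed. At the point $(2^{-f},4^{-f})$ the left side is $(2^{-f}-2^{-e})^2$, which satisfies the inequality exactly when $f\ne e$. So this point lies in $D$ if and only if machine $f$ does not halt. Theorem~\ref{thm:univ} now gives (i) and (ii); the rows that possess a checkable finite certificate are computably enumerable, and the consequences are not.

For (iii), let $c_*$ be the number in question. It is finite because $r=H_0R$. For rational $c\ge0$, the condition $r+c\bar R_N\in\cK(R)$ is computably enumerable by linear programming. It implies $c\ge c_*$, and by Theorem~\ref{thm:farkas} it holds whenever $c>c_*$. The rationals $0\le c<c_*$ are computably enumerable by Proposition~\ref{prop:enum}.
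\end{proof}

\section{Discussion}

\paragraph{Implicit equalities are not the only obstruction.} It is asked in \cite{Bor26} whether the conjecture holds whenever all implicit equalities come from nonnegative syzygies. It does not. For the $b$ constructed in Corollary~\ref{cor:main} we have $b(1)>0$. So the behaviour contains every sequence uniformly close to $1$, and it has no nonzero implicit equality.

\paragraph{Changing the representation does not help.} Apply Theorem~\ref{thm:univ} to the unit disc. For any real $\tilde R$ with $\cB(\tilde R)=\cB([\,1\,;\,b\,])$, the set $\{x:r_x\in\cK(\tilde R)\}$ is a countable union of polyhedra inside the disc. It misses all but countably many points of the circle. So the conjecture fails for every representation of this behaviour.

\paragraph{Smaller trajectory classes.} The proof of Theorem~\ref{thm:univ} uses only times $t\ge0$ to show that $r_x$ is a consequence, and its counterexamples are bounded. Implication is therefore also $\Pi^0_1$-hard on the half-line and for bounded trajectories. In particular the conjecture fails on the half-line, a case left open in \cite{Bor26}.

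\paragraph{What remains open.} Corollary~\ref{cor:main}(iii) comes with no complexity bound. The polynomial $b$ has very large degree, and we do not know the least degree at which implication becomes undecidable. Theorem~\ref{thm:univ} describes finite-dimensional slices. It does not characterize the sets of whole trajectories obtained by eliminating latent variables.

\end{document}
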